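# A Short Convergence Proof for a Least Squares Iterative Method with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sok's method for equality constrained minimization is a gradient iteration on the squared residual of the Lagrange equations, with a step parameter $0<\alpha<2$. We give a short proof that it converges locally and linearly to a stationary point at which the Hessian of the Lagrangian is positive definite and the constraint gradients are independent. The proof normalizes one matrix and expands one square. It uses no eigenvalues, integrals or general convergence theorem, and it requires two continuous derivatives instead of three.

## 1. Introduction

A minimization problem with equality constraints can be approached by driving the residual of its Lagrange equations to zero. Sok (7) proposed an iteration of this kind that inverts no matrix, and proved its local convergence at a nondegenerate minimum. His proof studies the Hessian of the squared residual. It uses third derivatives of the data, three lemmas, an integral form of Taylor's formula, several estimates over a neighborhood, and a norm theorem for symmetric matrices.

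Related methods are older. Hart and Motzkin (3) solved systems of equations by adding weighted corrections along the gradients. Măruşter (4) proved convergence of a gradient method by showing that it is quasi-nonexpansive. Mine, Ohno and Noda (5) studied iterations that seek Kuhn–Tucker points.

Two standard arguments can replace Sok's. The first is the shortest earlier route known to us. It linearizes the iteration, locates the eigenvalues of the linear part, and applies Ostrowski's attraction theorem or the spectral theorem to turn them into a norm estimate. See Ortega and Rheinboldt (6, Chapter 10) and, for a similar application, Cătinaş (1).

The second is the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer (2). It expands the squared error using the Jacobian at the current iterate, and controls the nonlinear term by a tangential cone condition. Xiao and Yin (8) assume such a condition for block methods normalized in the same way as Sok's. To obtain his theorem by this route, one must verify the condition with a sufficiently small constant and bound the residual and the Jacobian over a neighborhood.

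We take the linearization from the first argument and the expansion of the square from the second. Neither device is new. The simplification comes from using them in this order: only one fixed matrix is then left, and the Schwarz inequality gives all that is needed about it. The spectral step of the first argument and the neighborhood estimates of the second both drop out. Sections 2 and 3 set up the method, and Section 4 gives the whole convergence proof.

## 2. The Problem with Equality Constraints

The problem is

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{2.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are twice continuously differentiable. Let $J(x)$ be the $m\times n$ Jacobian matrix of $g$, and put

$$L(x,\lambda)=f(x)+\lambda^t g(x),\qquad \nu=(x,\lambda)\in R^{n+m}.$$

No sign is imposed on $\lambda$. Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. For a matrix $P$, write $\|P\|_E=(\sum_{i,j}P_{ij}^2)^{1/2}$. The Schwarz inequality, applied to each row, gives

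$$\|Pv\|\le\|P\|_E\,\|v\|. \tag{2.2}$$

## 3. Description of the Least Squares Method

The residual of the Lagrange equations and its Jacobian matrix are

$$Y(\nu)=\begin{bmatrix}L_x(x,\lambda)\\ g(x)\end{bmatrix},\qquad 
A(\nu)=\begin{bmatrix}L_{xx}(x,\lambda)&J(x)^t\\ J(x)&0\end{bmatrix}.$$

The matrix $A(\nu)$ is symmetric and depends continuously on $\nu$. As in Sok (7), we consider a point $\bar\nu=(\bar x,\bar\lambda)$ satisfying the following conditions:

(i) $Y(\bar\nu)=0$;

(ii) $L_{xx}(\bar\nu)$ is positive definite;

(iii) $J(\bar x)$ has rank $m$.

The next fact is classical.

**Theorem 3.1.** Under (i) and (ii), $\bar x$ is a strict local minimizer of (2.1).

*Proof.* By (i), $\bar x$ is feasible. By the second derivative test, $L(\cdot,\bar\lambda)$ has a strict local minimum at $\bar x$, and this function equals $f$ on the feasible set. ∎

The gradient of $\|Y\|^2$ is $2AY$. Sok's iteration, written for column vectors, is

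$$\nu^{(k+1)}=T(\nu^{(k)}),\qquad T(\nu)=\nu-\alpha\,\frac{A(\nu)Y(\nu)}{\|A(\nu)\|_E^2}. \tag{3.1}$$

**Algorithm**

Step 1. Choose $\nu^{(0)}$, a parameter $\alpha\in(0,2)$ and a tolerance $\varepsilon>0$. Set $k=0$.

Step 2. Set $\nu^{(k+1)}=T(\nu^{(k)})$.

Step 3. Stop if $\|x^{(k+1)}-x^{(k)}\|<\varepsilon$. Otherwise increase $k$ by one and return to Step 2.

## 4. Convergence of the Algorithm

The following is Theorem 4.1 of Sok (7), together with the linear rate obtained in its proof. We read its reference to a finite number of steps as termination of the algorithm, and its arbitrary initial value as an arbitrary point of the neighborhood. This is what Sok's proof establishes. The Appendix shows that exact arrival in finitely many steps and convergence from every point of $R^{n+m}$ are both false in general.

**Theorem 4.1.** Let $f$ and $g$ be twice continuously differentiable, let $\bar\nu$ satisfy (i)–(iii), and let $0<\alpha<2$. There are an open ball $U$ centered at $\bar\nu$ and a number $q\in(0,1)$ such that, for every $\nu^{(0)}\in U$, the sequence (3.1) is well defined, stays in $U$, and satisfies

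$$\|\nu^{(k+1)}-\bar\nu\|\le q\,\|\nu^{(k)}-\bar\nu\|\qquad(k=0,1,\dots). \tag{4.1}$$

In particular, $\nu^{(k)}\to\bar\nu$, the values $f(x^{(k)})$ tend to the local minimum value $f(\bar x)$, and the algorithm stops after finitely many steps for every $\varepsilon>0$.

We need one standard lemma.

**Lemma 4.1.** Under (ii) and (iii), $A(\bar\nu)$ is invertible.

*Proof.* Write $H=L_{xx}(\bar\nu)$ and $J=J(\bar x)$, and suppose that $Hu+J^tw=0$ and $Ju=0$. Then $u^tHu=-(Ju)^tw=0$, so $u=0$ by (ii). Hence $J^tw=0$, and $w=0$ by (iii). ∎

*Proof of Theorem 4.1.* Put $B=A(\bar\nu)/\|A(\bar\nu)\|_E$ and $c=1/\|B^{-1}\|_E>0$. Applying (2.2) to $B^{-1}$ and to $B$ gives

$$c\|v\|\le\|Bv\|\le\|v\|\qquad\text{for all }v. \tag{4.2}$$

Let $h=\nu-\bar\nu\to0$. By (i) and the definition of the derivative, $Y(\nu)=A(\bar\nu)h+o(\|h\|)$. Since $A(\nu)\to A(\bar\nu)\neq0$, the map $T$ is defined near $\bar\nu$, and

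$$T(\nu)-\bar\nu=h-\alpha B^2h+o(\|h\|). \tag{4.3}$$

Expand the square, using the symmetry of $B$. Then apply (4.2), first with $v=Bh$ and then with $v=h$:

$$\begin{aligned}
\|T(\nu)-\bar\nu\|^2&=\|h\|^2-2\alpha\|Bh\|^2+\alpha^2\|B^2h\|^2+o(\|h\|^2)\\
&\le\|h\|^2-\alpha(2-\alpha)\|Bh\|^2+o(\|h\|^2)\\
&\le\bigl(1-\alpha(2-\alpha)c^2+o(1)\bigr)\|h\|^2 .
\end{aligned}$$

Choose $q\in(0,1)$ with $q^2>1-\alpha(2-\alpha)c^2$. Then $\|T(\nu)-\bar\nu\|\le q\|\nu-\bar\nu\|$ on some open ball $U$ centered at $\bar\nu$. Thus $T$ maps $U$ into itself and (4.1) holds. It follows that $\nu^{(k)}\to\bar\nu$, so $f(x^{(k)})\to f(\bar x)$ and $x^{(k+1)}-x^{(k)}\to0$. The test in Step 3 is therefore eventually met. ∎

The following two remarks are not needed for the theorem.

**Remark 4.1.** The particular ratio in Sok's proof can also be recovered. By (4.3), any $q<1$ exceeding the operator norm of $I-\alpha B^2$ is admissible on a small enough ball. Sok's ratio is $\max(|1-\sigma_1|,|1-\sigma_2|)$, where $0<\sigma_1<\alpha\min_{\|v\|=1}\|Bv\|^2$ and $\alpha<\sigma_2<2$. The eigenvalues of the symmetric matrix $\alpha B^2$ lie strictly between $\sigma_1$ and $\sigma_2$, so this ratio exceeds that operator norm.

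**Remark 4.2.** Conditions (ii) and (iii) enter the proof of (4.1) only through Lemma 4.1. Hence the iteration converges locally and linearly at every zero of $Y$ where $A$ is invertible. Such a point need not give a minimum of (2.1).

## 5. Conclusion

Under (i)–(iii), we have proved local linear convergence of Sok's iteration for the whole range $0<\alpha<2$, assuming only two continuous derivatives. To first order, the iteration subtracts $\alpha B^2h$ from the error $h$, where $B$ is symmetric, is invertible, and lengthens no vector. The squared error therefore falls by at least $\alpha(2-\alpha)\|Bh\|^2$, up to a term of smaller order. Beyond the invertibility of $B$, the argument needs only continuity, the definition of the derivative and the Schwarz inequality.

## Appendix (Limits of the Statement)

**Problem 1.** Minimize $x^2/2$ subject to $x=0$.

Conditions (i)–(iii) hold at $\bar\nu=(0,0)$. Here $Y=(x+\lambda,\,x)$ and $\|A\|_E^2=3$. For $\alpha=1$,

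$$T(x,\lambda)=\tfrac13\,(x-\lambda,\;2\lambda-x).$$

This map preserves the region $x>0$, $\lambda<0$. So there are initial values arbitrarily close to $\bar\nu$ for which $f(x^{(k)})>f(\bar x)$ for every $k$. The minimum value need not be attained in finitely many steps.

**Problem 2.** Minimize $x_1$ subject to $x_1^2+x_2^2-1=0$.

Conditions (i)–(iii) hold at $\bar\nu=(-1,0,\tfrac12)$. At $(1,0,-\tfrac12)$ we also have $Y=0$ and $A\ne0$, so an iteration started there remains at the constrained maximum. The restriction of the initial value to a neighborhood of $\bar\nu$ cannot be removed.
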